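\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\SEQ}{\mbox{\sc Sequence}}
\newcommand{\SOFT}{\mbox{\sc SoftSequence}}
\newcommand{\WSEQ}{\mbox{\sc WeightedSequence}}
\newcommand{\AMONG}{\mbox{\sc Among}}
\newcommand{\REG}{\mbox{\sc Regular}}
\newcommand{\ALLD}{\mbox{\sc AllDifferent}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\begin{document}

\title{Exponential Lower Bounds for Decomposing the Soft SEQUENCE and Related Global Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \SEQ\ constraint can be decomposed into polynomially many clauses without hindering propagation. We prove that its soft form cannot, although it has a polynomial time propagator based on minimum cost flow. For every fixed gap $u-l\ge0$, there are soft \SEQ\ constraints on $n$ Boolean variables, with $l$ and the window length growing with $n$, for which every decomposition into clauses or tables that detects disentailment has size $2^{n^{\Omega(1)}}$. The same holds for the hard constraint with a linear cost, for every fixed gap $u-l\ge1$. The networks behind these constraints are planar, so the known lower bounds for bipartite matching do not apply. We prove a planar one. Minimum weight perfect matching in planar bipartite graphs, with polynomially bounded weights, requires monotone circuits of size $2^{n^{\Omega(1)}}$. Without weights, polynomial size suffices.
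\end{abstract}

\section{Introduction}

A global constraint can be propagated by a dedicated algorithm, or it can be decomposed into simple constraints that the solver already handles. For example, the \SEQ\ constraint has a propagator based on network flow \cite{MNQW}, and it also has small decompositions that prune exactly the same values \cite{Bacchus,Brand}. For the soft \SEQ\ constraint the choice is harder. Maher, Narodytska, Quimper and Walsh \cite{MNQW} enforce domain consistency on it with a minimum cost flow. In their experiments this reduces backtracking by about three orders of magnitude compared with the natural decomposition, but each call is expensive. One would like a decomposition that prunes as much as the flow.

In this paper, we show that no such decomposition has polynomial size. For every fixed gap $u-l$ between the bounds on a window, we give soft \SEQ\ constraints on $n$ variables for which any decomposition into clauses or tables needs size $2^{n^{1/200}}$ merely to detect disentailment (Theorem~\ref{t:soft}). The bound is unconditional and allows any auxiliary variables with explicit domains. In these constraints, $l$, the window length and the violation budget grow polynomially with $n$. We prove the same bound for a hard \SEQ\ constraint with a linear cost when $u>l$ (Theorem~\ref{t:weighted}).

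Both results come from a new lower bound on monotone circuits for a planar flow problem (Theorem~\ref{t:main}). It also shows that minimum weight perfect matching in planar bipartite graphs requires monotone circuits of size $2^{n^{\Omega(1)}}$ (Theorem~\ref{t:matching}). We know of no earlier superpolynomial bound on monotone Boolean circuits for that problem.

\section{Background}

A constraint is \emph{domain consistent} (\emph{DC}) iff every value in the domain of each of its variables extends to a solution within the current domains. It is \emph{disentailed} iff it has no solution within these domains.

A \emph{decomposition} of a constraint on $X_1,\ldots,X_n$ is a set of clauses and table constraints on these and on auxiliary variables. Its \emph{size} is the total length of the clauses, the tables and the domains, all listed explicitly. We propagate it by enforcing \emph{DC} on each part until nothing changes. On clauses this is unit propagation. A decomposition \emph{detects disentailment} iff, for all domains of the $X_i$, propagation empties a domain exactly when the constraint is disentailed. Any decomposition that achieves \emph{DC} has this property.

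We also need some facts about circuits. A \emph{monotone circuit} has inputs, constants and binary $\wedge$ and $\vee$ gates. Its size is its number of nodes. The next lemma is essentially due to Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW}, who also prove a converse.

\begin{lemma}\label{l:dec}
Suppose a decomposition of size $s$ detects disentailment. Then a monotone circuit of size $O(s^2)$ decides whether the constraint has a solution, given the bits ``$d\in dom(X_i)$''.
\end{lemma}
\begin{proof}
Propagate in parallel rounds, keeping one bit for each value of each variable. A value survives a table if it occurs in a tuple whose values all survived the previous round. It survives a clause if it satisfies the clause, or if another variable still has a value that does. Using prefix and suffix disjunctions for the clauses, a round takes $O(s)$ gates. After $s$ rounds nothing changes, and we test that every domain is non-empty. \qed
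\end{proof}

We use one inequality of Finner \cite{Finner}. Let each of the events $E_1,\ldots,E_t$ be determined by a subset of some independent random variables, with no variable in more than two of the subsets. Then
\begin{equation}\label{e:finner}
\Pr[E_1\cap\cdots\cap E_t]\le\prod_{g=1}^t\Pr[E_g]^{1/2}.
\end{equation}

\section{The \SEQ\ Constraint and Its Decompositions}

The \SEQ\ constraint is due to Beldiceanu and Contejean \cite{BC}. As usual, we take the variables to be 0/1. A \emph{window} is a set of $k$ consecutive variables, and $\SEQ(l,u,k,[X_1,\ldots,X_n])$ requires every window to have a sum between $l$ and $u$. The \emph{violation} of an assignment is
\[
\sum_{i=1}^{n-k+1}\max\Bigl(l-\sum_{j=0}^{k-1}X_{i+j},\ \sum_{j=0}^{k-1}X_{i+j}-u,\ 0\Bigr).
\]
The constraint $\SOFT(l,u,k,T,[X_1,\ldots,X_n])$ holds iff the violation is at most $T$ \cite{MNQW}. We treat $T$ as a constant. Our lower bounds then apply also when $T$ is a variable. The constraint \WSEQ\ is the conjunction of \SEQ\ with an inequality $\sum_i c_iX_i\le C$, where the $c_i$ and $C$ are given integers.

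Van Hoeve {\it et al.}~\cite{Hoeve} gave a polynomial time \emph{DC} propagator for \SEQ. Bacchus \cite{Bacchus} and Brand {\it et al.}~\cite{Brand} gave polynomial size encodings. Maher {\it et al.}~\cite{MNQW} turned the linear programs of \SEQ\ and \SOFT\ into flow networks, and enforced \emph{DC} on the latter in $O(n^2\log n\log\log u)$ time. Some special cases of our two constraints are easy to decompose. If $k$ is constant, an automaton with a counter suffices. If $l=0$, the least assignment minimizes the violation, so unary counters check \SOFT. If $l=u$, a solution of \SEQ\ has period $k$, and a dynamic program checks \WSEQ\ for polynomially bounded coefficients.

Lower bounds on decompositions come from monotone circuits. Bessiere {\it et al.}~\cite{BKNW} ruled out a polynomial decomposition of \ALLD\ using Razborov's bound for bipartite matching \cite{Razborov}. Cavalar {\it et al.}~\cite{CGRSS} improved the matching bound to $2^{n^{1/3-o(1)}}$. These results concern general graphs. Apart from its source and sink, the network of \cite{MNQW} is planar, as one sees by winding the windows around a cylinder, $k$ to a turn. This matters. Feasibility of a planar flow is a shortest path problem in the dual graph \cite{MN}, and so has small monotone circuits. Moreover, crossings cannot be removed from a matching problem by gadgets \cite{Gurjar}. For planar matching, exponential bounds are known for monotone arithmetic circuits \cite{Valiant}, and such bounds carry over to $(\min,+)$ circuits \cite{Jukna}. They do not apply to Boolean circuits, which can be far more powerful.

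Our proof uses Razborov's approximation method in the form given by Cavalar {\it et al.} From them we also take the comparison of a random permutation with a random two-colouring, and the treatment of matching edges through their endpoints. Hiding a value in one of many positions is the idea behind lifting with the index gadget \cite{GGKS,LMMPZ}. The new ingredients are a planar network in which this hiding is possible, and a sunflower lemma for hiding places that cross each other.

\section{A Planar Path Problem}\label{s:path}

We first define a problem about disjoint paths in a grid, with one family of positive inputs and one of negative inputs. Throughout, $N$ is a sufficiently large integer and
\[
m=N^5,\qquad M=6Nm,\qquad L=N+2,\qquad P=2(N+1)Lm+2m-1 .
\]
The graph $G$ has the vertices $(x,y)\in\ZZ^2$ with $0\le x+y\le P$ and $|x-y|\le5Nm$. Its arcs go one step right or one step up. The \emph{layer} of $(x,y)$ is $x+y$.

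The \emph{cell} $(a,b)$ is the $m\times m$ square of points with lower left corner $(am,bm)$. A \emph{port} at $(a,b)$ is the vertical segment $\{am\}\times\{bm,\ldots,bm+2m-1\}$. Its lower half lies in cell $(a,b)$ and its upper half in cell $(a,b+1)$. For $1\le i,j\le N$, we place
\begin{itemize}
\item \emph{start port} $j$ at $(j,-j)$, whose lowest vertex is a \emph{start};
\item \emph{check port} $i$ at $(iL,iL)$, the top vertex of whose lower half is a \emph{checkpoint};
\item \emph{end port} $j$ at $((N+1)L+j,(N+1)L-j)$, whose highest vertex is an \emph{end}.
\end{itemize}
The starts are in layer $0$ and the ends in layer $P$. A vertex on no port is a \emph{site}. A \emph{path system} is a set of $N$ vertex-disjoint paths from the starts to the ends that together visit all checkpoints.

The input has a bit $Y_{e,c}$ for each arc $e$ and integer $c$ with $|c|<M$. The bit says that $e$ is available at weight $c$. The problem is to decide whether some path system can be built from available arcs with total weight at most $0$.

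\subsection{Routings}

Disjoint paths cannot change their order. They can nevertheless visit the checkpoints in any order, by swerving together. (Pach and Wenger \cite{PW} use bends in a similar way to draw a graph on prescribed points.) For example, if $N=3$ and the second path visits the first checkpoint, then the other two pass on either side of it.

Let $\pi$ be a permutation of $\{1,\ldots,N\}$, and put $\pi(0)=\pi(N+1)=0$. Define the cells
\[
c_{ij}=\bigl(iL+j-\pi(i),\ iL-j+\pi(i)\bigr)\qquad(0\le i\le N+1,\ 1\le j\le N).
\]
\emph{Strand} $j$ is a path of cells starting at $c_{0j}$. From $c_{ij}$ it moves up one cell, right one cell, up to the row of $c_{i+1,j}$, and right to $c_{i+1,j}$. Each move is non-empty, since both coordinates of $c_{i+1,j}-c_{ij}$ lie between $2$ and $2N+2$. From $c_{N+1,j}$ it moves up one cell and stops. The strands are translates of each other by multiples of $(1,-1)$, and each has at most one cell on any antidiagonal. They are therefore disjoint.

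A \emph{run} is a maximal straight piece of a strand, viewed as a rectangle of points. Two runs meet only if they are consecutive on a strand, and then they share one corner cell. The vertical run starting at $c_{ij}$ contains a port if $i\in\{0,N+1\}$ or $j=\pi(i)$. This accounts for all ports. The other runs are \emph{free}. A free run on strand $j$ has \emph{label} $j$ if it comes before the strand's check port, and label $0$ otherwise. Free runs that meet have the same label.

A free run consists of $m$ parallel lines along its length, called \emph{tracks}. Each track lies in $G$ and has between $2m$ and $3Nm$ vertices. A free run is determined by $i$, by which of the four moves it is, and by $j-\pi(i)$ and $j-\pi(i+1)$. So, over all $\pi$, there are at most $J=20N^4$ labelled free runs.

A random \emph{routing} $A$ makes the following independent uniform choices: a permutation $\pi$, a track in each free run, and a height $\alpha(v)\in\{0,\ldots,M-2\}$ for each site $v$ on a chosen track. We put $\alpha=0$ on the ports. Following the ports and chosen tracks of each strand, and turning where they meet, gives a path system. The input of $A$ makes each arc $(v,v')$ of this system available at weight $\alpha(v')-\alpha(v)$, and makes nothing else available. The total weight is $0$, so the input is positive.

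\subsection{Potentials}

A random \emph{potential} $B$ chooses independent uniform \emph{colours} $\chi_1,\ldots,\chi_N$ and $\psi_1,\ldots,\psi_N$ in $\{0,1\}$, and an independent uniform $\varphi(v)\in\{0,\ldots,M-1\}$ for each site $v$. We put $\chi_0=0$. On the ports, $\varphi$ is $\chi_j$ on start port $j$, is $\psi_i$ on the lower half of check port $i$, and is $0$ elsewhere. Let $\varphi^+$ agree with $\varphi$, except that it is $0$ at the checkpoints. The input of $B$ makes every arc $(v,v')$ available, at the single weight $\varphi(v')-\varphi^+(v)$.

Take any $N$ disjoint sequences of vertices that lead from the starts to the ends and together visit each checkpoint once. Summing over their steps $(v,v')$ gives
\begin{equation}\label{e:tel}
\sum\bigl(\varphi(v')-\varphi^+(v)\bigr)=\sum_i\psi_i-\sum_j\chi_j .
\end{equation}
Call $B$ \emph{unbalanced} if the right side is positive. This has probability at least $1/4$, and the input of $B$ is then negative. A circuit is \emph{separating} if it outputs $1$ on every routing and $0$ on every unbalanced potential.

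\section{Monotone Circuits for the Path Problem}\label{s:lb}

We shall approximate each node of a monotone circuit by a disjunction of small pieces of routings. The main step is a sunflower lemma, which lets us replace many pieces by one common part. Its probabilistic content is the following statement about crossing lines.

\subsection{Patterns on crossing lines}

Consider finitely many independent random variables, each uniform on a finite cyclic group. Write $\xi$ for their outcome. Let $\calL_1,\ldots,\calL_d$ be families of non-empty sets of variables, called \emph{lines}. A line may be in several families. We assume that lines in one family are disjoint, that distinct lines share at most one variable, and that no variable is on more than two lines.

A \emph{pattern} $x$ consists of $d$ distinct lines, one from each family, and a value for each variable on them. For $S\subseteq\{1,\ldots,d\}$, the subpattern $x_S$ keeps the lines indexed by $S$ and their values. Let $p(z)$ be the probability that $\xi$ matches the subpattern $z$. A distribution $\nu$ on patterns is \emph{$\kappa$-spread} if $\nu(x_S=z)\le\kappa^{-|S|}p(z)$ for all $S$ and $z$.

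\begin{lemma}\label{l:spread}
Let $t\ge1$ be an integer and let $\nu$ be $\kappa$-spread, with $\kappa\ge300td^2$. With probability at least $1-2^{-t}$, $\xi$ matches a pattern in the support of $\nu$.
\end{lemma}
\begin{proof}
We first show that $\kappa\ge300d^2$ gives failure probability at most $1/4$. For a subpattern $z$ on an index set $S$, define the functions of $\xi$
\[
\Phi_z=\frac{[\xi\text{ matches }z]}{p(z)},\qquad
\Psi_z=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\Phi_{z_R}.
\]
Let $Z=\EE_{x\sim\nu}\Phi_x$ and $Z_S=\EE_{x\sim\nu}\Psi_{x_S}$. By M\"obius inversion, $Z-1=\sum_{S\ne\emptyset}Z_S$.

Fix $S$ of size $s\ge1$. Write $z=(\ell,\beta)$, where $\ell$ is the tuple of lines and $\beta$ gives the values. Let $\theta$ range over the characters of the product group, and let $U_\theta$ be the set of variables on which $\theta$ depends. Then $\Phi_z$ is the sum of $\theta(\xi)\overline{\theta(\beta)}$ over those $\theta$ for which $\ell$ covers $U_\theta$. Hence the Fourier coefficient of $Z_S$ at $\theta$ is $\sum_\ell\gamma(\theta,\ell)g_\ell(\theta)$, where the sum is over the tuples $\ell$ that cover $U_\theta$, and
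\[
\gamma(\theta,\ell)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}[\ell_R\text{ covers }U_\theta],\qquad
g_\ell(\theta)=\sum_\beta\nu(x_S=(\ell,\beta))\,\overline{\theta(\beta)} .
\]

We claim that, for each $\theta$, at most $s^{2s}$ tuples $\ell$ have $\gamma(\theta,\ell)\ne0$. The argument is the usual one for covering points by few lines \cite{LM}. Suppose there is such a tuple. Call a line \emph{heavy} if it has more than $s$ variables in $U_\theta$. Any cover of $U_\theta$ by at most $s$ lines includes every heavy line, since two lines share at most one variable. So there are $h\le s$ heavy lines, and the set $U'$ of variables of $U_\theta$ on no heavy line has size at most $(s-h)s$. If some $\ell_i$ is not heavy and misses $U'$, then adding or removing $i$ does not change whether $\ell_R$ covers $U_\theta$. In that case $\gamma(\theta,\ell)=0$. Each $\ell_i$ must thus be heavy or meet $U'$. The lines of $\calL_i$ are disjoint, so this leaves at most $h+(s-h)s\le s^2$ choices for $\ell_i$. The claim follows.

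By Parseval's identity on the variables of $\ell$, and then by spreadness,
\[
\sum_\ell\ \sum_{\theta:\,\ell\text{ covers }U_\theta}|g_\ell(\theta)|^2
=\sum_z\frac{\nu(x_S=z)^2}{p(z)}\le\kappa^{-s}.
\]
As $|\gamma|\le2^s$, the claim and the Cauchy--Schwarz inequality give $\|Z_S\|_2^2\le4^ss^{2s}\kappa^{-s}$. Therefore
\[
\|Z-1\|_2\le\sum_{s=1}^d\binom ds\Bigl(\frac{2s}{\sqrt\kappa}\Bigr)^s
\le\sum_{s\ge1}\Bigl(\frac{2\mathrm{e}d}{\sqrt\kappa}\Bigr)^s\le\frac12 ,
\]
and $\Pr[Z=0]\le1/4$.

Now let $\kappa\ge300td^2$. Add to each line a new private variable, its \emph{class}, uniform on $\ZZ_t$. For $g\in\ZZ_t$, extend every pattern by requiring all its lines to have class $g$. The resulting distribution is $(\kappa/t)$-spread. Let $E_g$ be the event that none of these extended patterns is matched. By the first part, $\Pr[E_g]\le1/4$. We can therefore fix the classes so that the conditional probabilities of the $E_g$ have average at most $1/4$. Now $E_g$ depends only on variables that lie on lines of class $g$, so each variable affects at most two events. By (\ref{e:finner}) and the inequality of arithmetic and geometric means, all the $E_g$ occur with probability at most $(1/4)^{t/2}$. They all occur whenever $\xi$ matches no original pattern. \qed
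\end{proof}

\subsection{Terms}

A \emph{block} consists of a labelled free run, one of its tracks, and heights $\alpha$ on the sites of that track. A \emph{pair} is an element $(i,j)$ of $\{1,\ldots,N\}^2$. A routing \emph{contains} the blocks that it chooses and the pairs $(i,\pi(i))$. A \emph{term} is a set of blocks and pairs that is contained in some routing. Its \emph{size} is its number of elements. Its \emph{shape} consists of the labelled runs of its blocks and its number of pairs. Its \emph{mass} is $\mu(\tau)=M^{-f}$, where $f$ is the number of sites on the tracks of $\tau$. The mass of a family of terms is the sum of their masses.

If $\tau$ has $b$ blocks and $r\le N/2$ pairs, then
\begin{equation}\label{e:contain}
\Pr[A\text{ contains }\tau]\le(2/N)^r\,m^{-b}\,(M-1)^{-f}\le(2/N)^r(2/m)^b\mu(\tau).
\end{equation}
The second step uses $f\le3Nmb$ and $(1-1/M)^{3Nm}\ge1/2$.

A potential \emph{accepts} a block with label $j$ if $\varphi(v)=\alpha(v)+\chi_j$ at all its sites. It accepts the pair $(i,j)$ if $\psi_i=\chi_j$. It accepts a term if it accepts all its elements.

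\begin{lemma}\label{l:input}
For each input bit $Y_{e,c}$ there is a family of terms of size at most $2$ with two properties. Every routing that sets the bit to $1$ contains one of the terms. Every potential that accepts one of the terms sets the bit to $1$.
\end{lemma}
\begin{proof}
We choose a term for each routing with $Y_{e,c}=1$. Let $e=(v,v')$. If $e$ lies on a port, then $c=0$ and every potential gives $e$ weight $0$. We choose the empty term.

Otherwise $e$ lies on the track of a block with some label $j$, and $v$ is not a checkpoint. We choose this block, together with the pair $(i,j)$ if its run enters check port $i$. A potential accepting this term has $\varphi=\alpha+\chi_j$ on the whole track. At the sites this is the definition. At the lower half of a check port it follows from the pair. At a start port, at the upper half of a check port and at an end port, it follows from the choice of labels. The weight of $e$ is therefore $\alpha(v')-\alpha(v)=c$. \qed
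\end{proof}

\begin{lemma}\label{l:sun}
Let $\calF$ be a family of terms of one shape, with $b$ blocks and $r$ pairs. Let $d=b+2r\ge1$, let $t\ge1$ be an integer and let $\lambda\ge600td^2$. If $\mu(\calF)>\lambda^d$, then some proper subset $\sigma$ of a member of $\calF$ satisfies
\[
\Pr[B\text{ accepts $\sigma$ but no member of }\calF]\le2^{-t}\Pr[B\text{ accepts }\sigma].
\]
\end{lemma}
\begin{proof}
Write each member of $\calF$ as a $d$-tuple. It lists the blocks in a fixed order of their runs, and then the two endpoints of each pair, with the pairs sorted. For a partial tuple $z$, let $\mu(z)$ be the mass of its blocks. Let $\omega(z)$ be the mass of the members extending $z$, divided by $\mu(z)$.

As in \cite{ALWZ}, choose $z$ on a maximal set $S$ of coordinates subject to $\omega(z)>\lambda^{d-|S|}$. The empty tuple qualifies and no complete tuple does, so some coordinate is outside $S$. Draw a member $\tau$ extending $z$ with probability proportional to its mass. If $z'$ extends $z$ by $s$ further coordinates, maximality gives
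\begin{equation}\label{e:max}
\Pr[\tau\text{ extends }z']=\frac{\omega(z')\mu(z')}{\omega(z)\mu(z)}\le\lambda^{-s}\,\frac{\mu(z')}{\mu(z)} .
\end{equation}
Let $\sigma$ consist of the blocks of $z$ and the pairs with both endpoints in $z$. It is a proper subset of $\tau$.

For a site $v$ in a run of the shape with label $j$, put $\xi_v=\varphi(v)-\chi_j\bmod M$. This is well defined because runs that meet have the same label. The $\xi_v$ and the colours are independent and uniform. Since $0\le\alpha(v)+\chi_j\le M-1$, a block is accepted iff $\xi=\alpha$ on its sites.

Condition on the $\xi_v$ at the sites of $\sigma$ and on the colours of the endpoints fixed by $z$. Here the colours belonging to a pair $(i,j)$ are $\psi_i$ and $\chi_j$. These values determine whether $\sigma$ is accepted. Suppose that it is. We turn $\tau$ into a pattern on the remaining variables, with one line for each coordinate outside $S$.
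\begin{itemize}
\item For a block, the line is the set of sites of its track that are not sites of $\sigma$. The values are its heights.
\item For an endpoint, the line is its single colour variable. The value is the colour of the other endpoint if $z$ fixes that endpoint, and $0$ otherwise.
\end{itemize}
If this pattern is matched, then $\tau$ is accepted.

The lines satisfy the assumptions of Lemma~\ref{l:spread}. Indeed, the tracks of one run are disjoint, tracks of different runs of the shape share at most one site, and a site is in at most two of these runs. Each track keeps at least $2m-2$ sites, so different tracks give different lines. The endpoints in one term give distinct variables, as its pairs come from a permutation.

A subpattern on $s$ coordinates determines the corresponding extension $z'$ of $z$, and it is matched with probability at least $2^{-s}\mu(z')/\mu(z)$. By (\ref{e:max}), the distribution of patterns is $(\lambda/2)$-spread. Lemma~\ref{l:spread} now bounds the conditional probability of failure by $2^{-t}$. \qed
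\end{proof}

\subsection{Approximating a circuit}

\begin{theorem}\label{t:main}
For all sufficiently large $N$, every separating monotone circuit has size at least $2^{N^{1/7}}$.
\end{theorem}
\begin{proof}
Put
\[
w=\lceil N^{1/7}\rceil,\quad\Lambda=Jm+N^2+1,\quad t=\lceil2w\log_2\Lambda\rceil+2w,\quad\lambda=600t(4w)^2 .
\]
Then $\lambda=O(N^{3/7}\log N)$. For large $N$ we have $16\lambda^2\le N$, $16J\lambda\le m$ and $2w\le N/2$.

Call a family of terms of size at most $2w$ \emph{sparse} if, for every shape with $b$ blocks and $r$ pairs, its members of that shape have mass at most $\lambda^{b+2r}$. There are at most $J^b$ such shapes. By (\ref{e:contain}), the probability that $A$ contains a member of size $s$ of a sparse family is at most
\begin{equation}\label{e:sparse}
\sum_{b+r=s}\Bigl(\frac{2J\lambda}{m}\Bigr)^b\Bigl(\frac{2\lambda^2}{N}\Bigr)^r\le(s+1)8^{-s}\le4^{-s}.
\end{equation}

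We \emph{reduce} a family of terms of size at most $2w$ in two stages. First, while it is not sparse, we apply Lemma~\ref{l:sun} to an offending shape, add the term $\sigma$, and delete all proper supersets of $\sigma$. Every added term is a subset of a term already present. So no proper superset of $\sigma$ ever returns, and each $\sigma$ is used at most once. Second, we delete all terms of size greater than $w$.

Say that a routing is \emph{lost} if it contains a term before the reduction and none after. Only the second stage loses routings. By (\ref{e:sparse}), it does so with probability at most $\sum_{s>w}4^{-s}\le4^{-w}$.

Say that a potential is \emph{gained} if it accepts a term after the reduction and none before. By Lemma~\ref{l:sun}, this has probability at most $2^{-t}\sum_\sigma\Pr[B\text{ accepts }\sigma]$, summed over all terms of size at most $2w$. There are at most $\Lambda^{2w}$ choices for the labelled runs, tracks and pairs of $\sigma$. For each choice, a potential accepts at most one assignment of heights. So the probability is at most $2^{-t}\Lambda^{2w}\le4^{-w}$.

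Now take a separating circuit with fewer than $4^{w-1}$ nodes. We attach to each node the reduction of the following family.
\begin{itemize}
\item For an input, take the family of Lemma~\ref{l:input}. For the constants $0$ and $1$, take $\emptyset$ and $\{\emptyset\}$.
\item For an $\vee$ gate, take the union of the families of its two arguments.
\item For an $\wedge$ gate, take all unions of one term from each argument that are themselves terms.
\end{itemize}
By induction, a routing that is never lost contains a term of every node that it sets to $1$. Likewise, a potential that is never gained sets to $1$ every node at which it accepts a term.

A routing is lost somewhere with probability less than $1/4$. Hence $A$ contains a term of the output with probability greater than $3/4$. By (\ref{e:sparse}), the non-empty terms account for at most $1/3$, so the output has the empty term. Every potential accepts that term. The circuit therefore outputs $1$ on $B$ with probability greater than $3/4$. This is impossible, since $B$ is unbalanced with probability at least $1/4$. The size is thus at least $4^{w-1}\ge2^{N^{1/7}}$. \qed
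\end{proof}

\section{Soft \SEQ\ Constraint}\label{s:soft}

We now embed the path problem in a single soft constraint. Write the sequence in rows of length $k$. The ones then behave like tokens that move from row to row, and the violation measures how far they move.

Fix $\Delta\ge0$ and integers $R\ge1$, $W\ge N$ and $T\ge0$. Let
\[
l=N,\qquad u=N+\Delta,\qquad k=W+(R+1)(T+1+\Delta),\qquad n=(R+1)k .
\]
Number the rows $0,\ldots,R$. Each row starts with an \emph{active zone} of $W$ columns. This is followed by \emph{slots} $0,\ldots,R$, each of $T+1+\Delta$ columns. In row $\rho$, we fix the last $\Delta$ variables of slot $\rho$ to $1$ and all other slot variables to $0$. The active zone of row $0$ is fixed and has $N$ ones. We call this layout a \emph{frame}.

When every active zone has $N$ ones, we regard the $j$th one from the left as the position of \emph{token} $j$. Let $D^-$ and $D^+$ be the total distances that the tokens move to the left and to the right between consecutive rows.

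\begin{lemma}\label{l:frame}
In a frame, an assignment with violation at most $T$ has $N$ ones in every active zone. For any assignment with $N$ ones in every active zone, the violation is $D^-+D^+$ if $\Delta=0$. If $\Delta\ge1$, it is at least $D^-$, with equality if no two tokens cross the same column boundary in the same step.
\end{lemma}
\begin{proof}
Consider a window that starts in a slot of row $\rho<R$. It contains the active zone of row $\rho+1$ and between $0$ and $\Delta$ ones from slots. The latter number is $\Delta$ if the window starts in the first $T+1$ columns of slot $\rho$. It is $0$ if the window starts in the first $T+1$ columns of slot $\rho+1$. So, unless that active zone has exactly $N$ ones, at least $T+1$ windows are violated. If it has $N$ ones, none of these windows is violated.

Suppose every active zone has $N$ ones. The last window, which is row $R$, has sum $u$. A window starting at active column $c$ of row $\rho<R$ has sum $u+\delta$, where $\delta$ is the number of tokens left of $c$ in row $\rho+1$ minus that number in row $\rho$. It contributes $\max(\delta,-\delta-\Delta,0)$ to the violation. Tokens keep their order, so all tokens crossing the boundary just left of $c$ in this step move in the same direction. Their number is $|\delta|$, and they move left if $\delta>0$. Summing over $c$ and $\rho$ proves the lemma. \qed
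\end{proof}

We draw $G$ in a frame with $R=4P$, numbering the active columns by a suitable interval of $W=O(MNm)$ integers. A vertex $(x,y)$ in layer $p$ is the variable in row $4p$ and column $6M(x-y)$. An arc $e$ from layer $p$ to layer $p+1$ has a \emph{midpoint} $z_e$, halfway between the columns of its two vertices. Midpoints are odd multiples of $3M$, and different arcs leaving layer $p$ have different midpoints. The domains in the active zones are as follows.
\begin{itemize}
\item The starts, ends and checkpoints are fixed to $1$. The other vertices have domain $\{0\}$ in layers $0$ and $P$, and $\{0,1\}$ elsewhere.
\item For each arc $e$ leaving layer $p$, column $z_e$ has domain $\{0,1\}$ in rows $4p+1$ and $4p+3$.
\item In row $4p+2$, column $z_e+M+c$ has domain $\{0,1\}$ if $Y_{e,c}=1$.
\item Every other variable is fixed to $0$.
\end{itemize}
A token that follows $e$ at weight $c$ moves to the midpoint, makes a detour of $M+c$ columns, returns, and goes on to the next vertex. It travels $8M+2c$ in all.

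The first and last rows are fixed, so $D^--D^+$ is the constant $E=6MN(2m-1)$. Put $K=8MNP$. We set $T=K$ if $\Delta=0$, and $T=(K+E)/2$ otherwise.

\begin{theorem}\label{t:soft}
For every sufficiently large $N$ and every $\Delta\ge0$, there is a constraint $\SOFT(N,N+\Delta,k,T,[X_1,\ldots,X_n])$ with $n=O(N^{28}+\Delta N^{14})$ such that every decomposition that detects disentailment has size at least $2^{N^{1/7}/3}$. For fixed $\Delta$ and large $N$, this exceeds $2^{n^{1/200}}$.
\end{theorem}
\begin{proof}
We have $P=O(N^7)$, $W=O(N^{12})$ and $T=O(N^{14})$, which gives the bound on $n$.

Given a routing, let the tokens follow its paths. The total weight is $0$, so $D^-+D^+=K$. A token following an arc stays between the columns of that arc's vertices. For vertex-disjoint arcs leaving the same layer, these intervals are disjoint. So the tokens keep their order and no two cross the same boundary in one step. By Lemma~\ref{l:frame}, the violation is $T$.

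Now take an unbalanced potential, and suppose that some assignment has violation at most $T$. By Lemma~\ref{l:frame}, the tokens exist and $D^-+D^+\le K$. Consider a token that is at a vertex $v$ in row $4p$ and at $v'$ in row $4p+4$. We claim that between these rows it travels at least
\[
8M+2\bigl(\varphi(v')-\varphi^+(v)\bigr).
\]
This is exact if it follows an arc from $v$ to $v'$. Otherwise, note that its first and last moves each have length at least $3M$. Either one of these has length at least $9M$, or the token changes arc in a middle move, which then has length at least $4M$. In both cases it travels at least $10M$, and the claim holds because $\varphi(v')-\varphi^+(v)<M$. Every checkpoint is occupied by exactly one token. Summing the claim and using (\ref{e:tel}) gives $D^-+D^+>K$, a contradiction.

Each bit ``$d\in dom(X_i)$'' is a constant or an input $Y_{e,c}$. By Lemma~\ref{l:dec}, a decomposition of size $s$ thus gives a separating circuit of size $O(s^2)$. Theorem~\ref{t:main} completes the proof. \qed
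\end{proof}

The only property of a decomposition that we used is that a small monotone circuit simulates its propagation. A bound of $2^{n^{\Omega(1)}}$ therefore remains if the parts may be any constraints whose own propagators have polynomial size decompositions, such as \AMONG, \REG\ and the hard \SEQ\ constraint. It also remains if we add the failed literal test, which takes only $O(s^2)$ copies of the circuit.

\section{A Weighted \SEQ\ Constraint}

Suppose now that the windows are hard and that the costs are on the variables. We use a frame with $\Delta\ge1$, $T=0$ and $R=2P$. By Lemma~\ref{l:frame}, tokens can only move right.

A vertex $(x,y)$ in layer $p$ is now the variable in row $2p$ and column $2M(2x+p)$, with its domain as before. For an arc $e$ leaving this vertex, let $\varepsilon=1$ if $e$ goes right and $\varepsilon=0$ if it goes up. We represent $e$ at weight $c$ by the variable in row $2p+1$ and column $2M(2x+p+\varepsilon)+M+c$. This variable has coefficient $c-2M\varepsilon$, and has domain $\{0,1\}$ if $Y_{e,c}=1$ and $\{0\}$ otherwise. All other coefficients are $0$, and the remaining active variables are fixed to $0$. From the starts to the ends, the first coordinates increase by $H=N(N+1)Lm$ in total. We take the cost bound $C=-2MH$.

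\begin{theorem}\label{t:weighted}
For every sufficiently large $N$ and every $\Delta\ge1$, there is a \WSEQ\ constraint with $l=N$, $u=N+\Delta$, $n=O(N^{20}+\Delta N^{14})$ and coefficients of absolute value $O(N^6)$, such that every decomposition that detects disentailment has size at least $2^{N^{1/7}/3}$.
\end{theorem}
\begin{proof}
The active zone needs $W=O(MP)$ columns, which gives the bound on $n$.

Given a routing, let the tokens follow its paths. All moves go right. Measure columns in units of $2M$. A move out of a vertex of layer $p$ with first coordinate $x$ stays in $[2x+p,2x+p+2)$. A move into a vertex of layer $p+1$ with first coordinate $x'$ stays in $(2x'+p-1,2x'+p+1]$. So different tokens use disjoint intervals in each step, and the violation is $0$ by Lemma~\ref{l:frame}. The cost is $C$.

Now take an unbalanced potential and any solution of the \SEQ\ constraint. Suppose a token goes from a vertex $v$ to a vertex $v'$ through the variable of an arc $e$ with weight $c$. Let $x$ and $x'$ be the first coordinates of $v$ and $v'$. As the token never moves left, $x$ is at most the first coordinate of the tail of $e$, and $x'$ is at least that of its head. So either $e=(v,v')$ or $x'-x\ge\varepsilon+1$. In both cases
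\[
c-2M\varepsilon\ \ge\ \varphi(v')-\varphi^+(v)-2M(x'-x).
\]
Summing and using (\ref{e:tel}) shows that the cost exceeds $C$. We conclude by Lemma~\ref{l:dec} and Theorem~\ref{t:main}, as before. \qed
\end{proof}

\section{Planar Matchings and Flows}

The path problem is also a matching problem. Split each vertex $v$ of $G$ into $v^{\rm in}$, which receives its incoming arcs, and $v^{\rm out}$, which receives its outgoing arcs. Join the two by an edge of weight $0$, unless $v$ is a checkpoint. Delete $v^{\rm in}$ for each start and $v^{\rm out}$ for each end. The resulting graph $G'$ is a subgraph of the hexagonal lattice with $\Theta(N^{13})$ vertices.

\begin{theorem}\label{t:matching}
For infinitely many $n$, there is an $n$-vertex planar bipartite graph of maximum degree $3$ with the following property. Take as inputs the bits ``edge $e$ is present with weight at most $c$'', for integers $|c|\le n$. Then deciding whether there is a perfect matching of weight at most $0$ requires monotone circuits of size $2^{\Omega(n^{1/91})}$.
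\end{theorem}
\begin{proof}
The perfect matchings of $G'$ correspond to the path systems of $G$, with the same weights. The edge $v^{\rm in}v^{\rm out}$ is used exactly when no path visits $v$. Each input bit is a constant or a disjunction of bits $Y_{e,c'}$. A circuit for the matching problem therefore becomes a separating circuit after adding $N^{O(1)}$ nodes, and Theorem~\ref{t:main} applies. \qed
\end{proof}

A bipartite perfect matching is a flow with unit supplies and demands, so the bound holds for planar minimum cost flow too. The costs are essential. By \cite{MN}, a subgraph of a fixed planar bipartite graph has a perfect matching iff the dual graph, with suitable small integer lengths, has no negative cycle. These lengths only increase when edges are added. Running the Bellman--Ford algorithm in unary then gives a monotone circuit of polynomial size.

\section{Conclusion}

We have shown that no polynomial size decomposition into clauses or tables detects disentailment of the soft \SEQ\ constraint, for any fixed gap between its bounds. The same is true of \SEQ\ with a linear cost when the gap is positive. Minimum cost flow thus gives pruning that such decompositions cannot reproduce, although they can reproduce the feasible flow behind the hard constraint. The reason is that adding costs to a planar flow problem can raise its monotone circuit complexity from polynomial to $2^{n^{\Omega(1)}}$.

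Our exponents are small and we have not tried to optimize them, so the bounds say nothing about short windows in practice. It remains open what the true exponent is, and how the size of the best decomposition depends on $u$ when $u$ is bounded and the windows are long.

\end{document}
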